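\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage{hyperref}

\newcommand{\G}{\mathcal G}
\newcommand{\Lang}{\mathcal L}
\newcommand{\Ctx}{\mathcal C}
\newcommand{\M}{\mathcal M}
\newcommand{\Test}{\mathcal T}
\newcommand{\Edges}{\mathcal E}
\newcommand{\AP}{\mathit{AP}}
\newcommand{\cost}{\mathrm{cost}}
\newcommand{\ar}{\mathrm{ar}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\In}{\mathrm{In}}
\newcommand{\Out}{\mathrm{Out}}
\newcommand{\col}[1]{\textup{\texttt{#1}}}

\begin{document}

\title{The Cost of Recoloring Graph Grammars:\\
A Trichotomy for CTL* and the $\mu$-Calculus}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{The Cost of Recoloring Graph Grammars}
\institute{}
\maketitle

\begin{abstract}
Pettinau and Matheja verify infinite families of transition systems by
\emph{recoloring}: they turn a graph grammar for the family into one that also
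marks the states satisfying a given formula. For deadlock-free systems, we
determine the worst-case growth in the number of rules for every single formula
of CTL* or the $\mu$-calculus, up to constant factors in the exponent. For
grammars of arity $k$ (at least a fixed constant) with $e$ hyperedges per rule,
the growth factor is $1$ if the formula is equivalent to a propositional one,
$2^{\Theta(ek)}$ if it is otherwise equivalent to a basic modal one, and
$2^{\Theta(ek\log k)}$ in all remaining cases. The lower bounds hold for every
bisimulation-invariant property and against output grammars of any shape. The
$\log k$ factor rests on Zhang's recent rectangle bound for graph connectivity.
We also show that qualitative PCTL can be checked on families in time
single-exponential in the rule size, which explicit recoloring cannot achieve.
\end{abstract}

\section{Introduction}

A system with a configurable number of components has infinitely many
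instances, and each of them should meet the specification. Hyperedge replacement
grammars (HRGs)~\cite{DKH} give finite descriptions of such families of labeled
transition systems (LTSs). Pettinau and Matheja~\cite{PM} recently lifted the
state-labeling approach to model checking from single LTSs to HRGs. Their central
operation takes an HRG and a temporal property $\varphi$ and returns a
\emph{recoloring}. This is an HRG for the same family in which exactly the states
satisfying $\varphi$ carry a new color. Questions about the family can then be
read off the rules.

Recoloring enlarges the grammar. Suppose that nonterminals have arity at most $k$
and that rules have at most $e$ hyperedges. For a fixed B\"uchi automaton, the
size bound in~\cite[Theorem~5]{PM} contains a factor $2^{O(ek^2)}$, and the
experiments in~\cite{PM} identify the same two parameters as the bottleneck. One
may hope that better abstractions or better grammar minimization remove this
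growth, at least for the simple formulae that occur in practice.

In this paper, we determine how much can be gained for each formula. On
deadlock-free systems, and for $k$ above a fixed constant, only three optimal
growth factors occur in CTL* and the $\mu$-calculus:
\begin{itemize}
\item $1$, if $\varphi$ depends only on the current state;
\item $2^{\Theta(ek)}$, if $\varphi$ looks further ahead, but only for a bounded
number of steps, as $\exists X\,\col{blue}$ does;
\item $2^{\Theta(ek\log k)}$ for all other $\varphi$.
\end{itemize}
Up to the constant in the exponent, plain reachability is thus as expensive as
any nesting of fixed points. No property lies between the last two levels.

To see where $k\log k$ comes from, consider $\exists F\,\col{blue}$ and two rows
of $m$ states. One part of a derivation connects the first row to the second by a
perfect matching. Another part connects the second row back to the first, except
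that one of its edges is diverted to a blue state. All states reach the blue
state iff the two matchings form a single cycle. A recolored grammar that marks
every state must therefore certify this fact, and by a recent theorem of
Zhang~\cite{Zhang}, two parties need $\Omega(m\log m)$ bits to do so.

Three steps separate this example from our result. It concerns one formula,
whereas we need all of them. It does not explain the factor $e$. Finally, it
assumes that the recolored grammar separates the two matchings. A recoloring,
however, may decompose the family in an unrelated way, use nonterminals of huge
arity, and reuse one nonterminal for many different parts of a system.

\paragraph{Contributions.} For deadlock-free systems, we prove the following.
\begin{itemize}
\item The lower bounds above hold for \emph{all} bisimulation-invariant
properties, with absolute constants, and with no restriction on the arity or rule
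size of the recolored grammar (Theorem~\ref{thm:lower}).
\item They are attained for every fixed $\mu$-calculus formula
(Theorem~\ref{thm:upper}). In particular, $k^2$ can be replaced by $k\log k$ in
the bound of~\cite{PM}.
\item As a consequence, a bisimulation-invariant property is definable in basic
modal logic iff, for fixed $e$, its recoloring cost is $2^{o(k\log k)}$
(Theorem~\ref{thm:main}).
\item Recoloring can be more expensive than model checking. For a fixed
qualitative PCTL formula or B\"uchi automaton, one can decide whether all members
satisfy it in time single-exponential in the rule size and polynomial in the
grammar (Theorem~\ref{thm:decide}).
\end{itemize}

\paragraph{Outline.}
Section~\ref{sec:prelim} defines the cost of recoloring.
Section~\ref{sec:testers} extends the above example to arbitrary properties, and
Section~\ref{sec:tags} deals with arbitrary output grammars.
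Section~\ref{sec:lower} combines the two into the lower bounds.
Section~\ref{sec:upper} gives the matching construction, and
Section~\ref{sec:decide} the faster decision procedure. We review related work
and conclude in Section~\ref{sec:related}. Proofs not given in the main text are
in Appendix~\ref{app}.

\section{Preliminaries and Formal Problem Statement}\label{sec:prelim}

We use the grammars of~\cite{PM} and a semantic notion of state property.

\smallskip\noindent\emph{Basic notation.}
We write $[m]=\{1,\dots,m\}$ and $S_m$ for the symmetric group on $[m]$, with
$(gh)(i)=g(h(i))$. Logarithms are to base $2$.

\subsection{Hyperedge Replacement Grammars}

A \emph{hypergraph} (HG) has finitely many \emph{concrete nodes}, each with a set
of colors, and uncolored \emph{abstract nodes} $1,\dots,n$. It also has directed
edges and labeled \emph{hyperedges}. Each hyperedge $h$ has a sequence
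$\alpha(h)$ of \emph{attached} nodes. Edge actions play no role here, and our
examples use a single action. The \emph{size} of an HG counts its nodes, edges,
hyperedges and attachments. An \emph{LTS} is an HG without abstract nodes and
hyperedges. It is \emph{deadlock-free} if every node has a successor.

To \emph{replace} $h$ by an HG $K$ with $|\alpha(h)|$ abstract nodes, we remove
$h$, add a fresh copy of $K$, and identify its abstract node $i$ with
$\alpha(h)_i$. We write $R[K_1,\dots,K_n]$ for the result of replacing all
hyperedges of $R$.

\begin{definition}
An \emph{HRG} $\G$ consists of finitely many nonterminals $A$ with arities
$\ar(A)$, a set of start symbols of arity $0$, and finitely many rules $(A,R)$.
Here $R$ is an HG with $\ar(A)$ abstract nodes, and each hyperedge $h$ of $R$ is
labeled by a nonterminal of arity $|\alpha(h)|$. We write $|\G|$ for the number
of rules.
\end{definition}

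A derivation is a tree of rule occurrences. The set $\Lang_A$ contains the HGs
without hyperedges that are derivable from $A$. The set $\Ctx_A$ of
\emph{contexts} contains the HGs that are derivable from a start symbol and have
exactly one hyperedge, labeled $A$. The language $\Lang(\G)$ is the union of the
sets $\Lang_S$ over all start symbols $S$. Its elements, taken up to isomorphism,
are the \emph{members} of $\G$. Throughout, all members are assumed to be
deadlock-free.

\subsection{State Properties}

Fix a finite set $\AP$ of colors. A \emph{system} is a deadlock-free LTS with a
distinguished root. A \emph{property} $\varphi$ assigns a truth value
$\varphi(T)$ to every system $T$ and is invariant under bisimilarity with respect
to $\AP$. In particular, it ignores all other colors. A node \emph{satisfies}
$\varphi$ if the system rooted at it does. Our examples use three colors
\col{yes}, \col{no} and \col{tag} outside $\AP$.

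Let $\approx_0$ relate all systems. Let $T\approx_{d+1}T'$ hold if the roots have
the same colors in $\AP$ and every successor of either root is
$\approx_d$-related to a successor of the other.

\begin{definition}
A property is \emph{propositional} if it is invariant under $\approx_1$, and
\emph{modal} if it is invariant under $\approx_d$ for some $d$. It is
\emph{regular} if it is definable in the modal $\mu$-calculus.
\end{definition}

The modal properties are exactly those definable from $\AP$ with Boolean
connectives and $\exists X$. All CTL* formulae define regular properties. So does
every B\"uchi automaton $\M$, read as in~\cite{PM} as ``$\M$ accepts all infinite
traces'' (cf.~\cite{Dam}).

\subsection{Formal Problem Statement}

Regard $\varphi$ as a fresh color. A \emph{$\varphi$-recoloring} of $\G$ is an
HRG $\G'$ such that
\begin{enumerate}
\item[a)] erasing the color $\varphi$ from the members of $\G'$ yields exactly
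$\Lang(\G)$, and
\item[b)] in each member of $\G'$, a node has the color $\varphi$ iff it
satisfies $\varphi$.
\end{enumerate}
Nothing is required of the nonterminals or rules of $\G'$. A
\emph{$(k,e)$-grammar} is an HRG with at least one rule, arities at most $k$, and
at most $e$ hyperedges per rule. As in the size analysis of~\cite{PM}, we count
rules.

\begin{center}\fbox{\parbox{0.9\textwidth}{
\textbf{Recoloring cost.} Given a property $\varphi$, determine
\[
\cost_\varphi(k,e)=\sup_{\G}\ \min_{\G'}\ |\G'|/|\G|,
\]
where $\G$ ranges over all $(k,e)$-grammars, $\G'$ ranges over all
$\varphi$-recolorings of $\G$, and $\min\emptyset=\infty$.}}
\end{center}

\section{Testers: Comparing Permutations with a Fixed Property}
\label{sec:testers}

We first show that every non-propositional property can be made to compare two
permutations. To \emph{mark} a node with a truth value means to color it
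\col{yes} or \col{no} accordingly. An LTS \emph{passes} if all its \col{yes}
nodes satisfy $\varphi$ and none of its \col{no} nodes does.

\begin{definition}
An \emph{$m$-tester} $\Test$ consists of colored nodes $x_1,\dots,x_n$, called
\emph{ports}, where $m\le n\le 2m$, and two HGs $K,K'$ with $n$ abstract nodes
and no hyperedges. It does not use the color \col{tag}. Extend $g,g'\in S_m$ to
$[n]$ by the identity. The LTS $\Test(g,g')$ is obtained by identifying abstract
node $i$ of $K$ with $x_{g(i)}$ and abstract node $i$ of $K'$ with $x_{g'(i)}$,
for all $i$. It must be deadlock-free. We say that $\Test$ \emph{tests}
$C\subseteq S_m$ if
\[
\Test(g,g')\text{ passes}\iff (g')^{-1}g\in C .
\]
\end{definition}

\begin{lemma}\label{lem:testers}
Let $\varphi$ be a property and let $m\ge4$ be even.
\begin{enumerate}
\item If $\varphi$ is not propositional, some $m$-tester tests the setwise
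stabilizer of $[m/2]$.
\item If $\varphi$ is not modal, some $m$-tester tests either $\{\id\}$ or the
set of $m$-cycles.
\end{enumerate}
For a fixed regular $\varphi$, these testers have size $O(m)$.
\end{lemma}

The two alternatives in the second item have different causes. A property that
distinguishes infinitely many kinds of subsystems can give each port its own
identity. A non-modal property that distinguishes only finitely many has a
repeatable segment through which it can tell a finite chain from a loop.

We measure the difficulty of $C\neq\emptyset$ by the largest fraction of the
passing pairs that fits into one product set:
\[
\delta(C)=\max\Bigl\{\frac{|A|\,|B|}{m!\,|C|}\ \Bigm|\
A,B\subseteq S_m,\ b^{-1}a\in C\text{ for all }a\in A,\ b\in B\Bigr\}.
\]
If $C$ is a subgroup, nonempty such $A$ and $B$ each lie in one coset. Hence
$\delta(C)\le|C|/m!$. For cycles we use the following result.

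\begin{proposition}[{Zhang~\cite[proof of Theorem~4.1]{Zhang}}]\label{prop:zhang}
Let $A,B\subseteq S_m$ be such that $b^{-1}a$ is an $m$-cycle for all $a\in A$
and $b\in B$. Then $|A|\,|B|\le 2^{\frac85 m\log m+O(m\log\log m)}$.
\end{proposition}

There are $(m-1)!$ cycles of length $m$. So for all sufficiently large even $m$,
the sets in Lemma~\ref{lem:testers} satisfy
\begin{equation}\label{eq:delta}
\delta(C)\le 2^{-m/2}\ \text{ in item 1},\qquad
\delta(C)\le m^{-m/3}\ \text{ in item 2}.
\end{equation}

\section{Tags: Reasoning about Arbitrary HRGs}\label{sec:tags}

An arbitrary HRG can cut any bounded piece of a graph into fragments. But one
rule cannot cut through all of a sufficiently large number of copies of that
piece. We exploit this by recording each choice of the input grammar in
arbitrarily many copies of a small graph.

Let $\Pi$ be a finite set of \emph{positions} and $\Gamma$ a finite alphabet. A
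\emph{word} is a function $w\in\Gamma^\Pi$. Number the pairs
$(p,\tau)\in\Pi\times\Gamma$ by $1,2,\dots$. If the number of $(p,\tau)$ has the
binary digits $b_1\cdots b_r$, with the leading digit $b_r=1$ last, then the
\emph{tag} of $(p,\tau)$ is a directed path of $r$ nodes colored \col{tag}, with
a self-loop at node $i$ iff $b_i=1$. Tags are connected, deadlock-free and
pairwise non-isomorphic. We ignore the color $\varphi$ when recognizing tags.

An HG \emph{displays} $(p,\tau)$ if some connected component of its ordinary
edges is a copy of that tag and contains no abstract or attached node. Such a
component survives every replacement in which the HG takes part.

\begin{definition}\label{def:encode}
An HRG \emph{encodes} $\Lambda\subseteq\Gamma^\Pi$ if the following hold.
\begin{enumerate}
\item[(E1)] For every member there is a $w\in\Lambda$ such that all displayed
pairs have the form $(p,w(p))$.
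\item[(E2)] For all $w\in\Lambda$ and $N\in\mathbb N$, some member has, for every
$p$, at least $N$ components that are tags of $(p,w(p))$.
\end{enumerate}
\end{definition}

For $X\subseteq\Pi$, the \emph{$X$-hybrid} of $w$ and $w'$ equals $w$ on $X$ and
$w'$ elsewhere. An \emph{$X$-rectangle} is a set of words closed under
$X$-hybrids. Fix $\Pi_0\subseteq\Pi$ with $|\Pi_0|\ge3$. The \emph{weight} of $X$
is $|X\cap\Pi_0|/|\Pi_0|$, and $X$ is \emph{balanced} if its weight lies in
$[\frac13,\frac23]$.

\begin{definition}
A set of words is a \emph{bundle} if there are a balanced $X$ and a set
$Z\subseteq\Pi$ such that all its words agree on $Z$ and it is a union of at most
$2^{|Z|}$ $X$-rectangles.
\end{definition}

\begin{lemma}\label{lem:tags}
If an HRG $\G$ encodes $\Lambda$, then $\Lambda$ is a union of at most $|\G|$
bundles.
\end{lemma}

The bound is independent of the arities and rule sizes of $\G$. The set $Z$ is
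needed because several parts of a derivation may display the same position. The
letter at such a position is then fixed, which will pay for the factor $2^{|Z|}$.

\section{The Lower Bounds}\label{sec:lower}

To obtain the factor $e$, we run many tests at once and couple them along an
expander. There are constants $\Delta\in\mathbb N$ and $\eta>0$ with the
following property (cf.~\cite{HLW}). For every $t\ge2$, some simple graph on
$[t]$ has maximum degree at most $\Delta$, and every set $U$ of at most $t/2$
vertices has at least $\eta|U|$ edges to its complement. Fix such a graph, orient
it arbitrarily, and call its edge set $\Edges$.

Let $m\ge4$, $\ell=m^3$ and $\Gamma=[m]^2$. The letter $(i,j)$ stands for the
transposition of $i$ and $j$, or for the identity if $i=j$. The set $\Pi$ is the
disjoint union of an ordered set $\Pi_u$ of $6\ell$ positions for each vertex $u$
and an ordered set $\Pi_a$ of $\ell$ positions for each edge $a$. Put
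$\Pi_0=\bigcup_{u\in[t]}\Pi_u$. For a word $w$, let $g_u$ and $z_a$ be the
products of its letters on $\Pi_u$ and $\Pi_a$, respectively. Define
\[
\Lambda_C=\{\,w\in\Gamma^\Pi \mid g_v^{-1}g_uz_a\in C
\text{ for all }a=(u,v)\in\Edges\,\}.
\]
The factors $g_u$ tie neighboring tests together. The private factors $z_a$ keep
the outcomes of the tests almost independent.

\begin{lemma}\label{lem:count}
Let $\varepsilon=\eta/(10\Delta)$ and $\delta(C)\le\frac12$. If $\Lambda_C$ is a
union of $r$ bundles, then $r\ge 2^{-\Delta t}\,(2\delta(C))^{-\varepsilon t}$.
\end{lemma}

\begin{theorem}[Lower Bounds]\label{thm:lower}
There are absolute constants $c>0$ and $k_0$ such that the following holds for
every property $\varphi$, all $k\ge k_0$ and all $e\ge1$.
\begin{enumerate}
\item If $\varphi$ is not propositional, then $\cost_\varphi(k,e)\ge2^{cek}$.
\item If $\varphi$ is not modal, then $\cost_\varphi(k,e)\ge2^{cek\log k}$.
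\end{enumerate}
\end{theorem}

\begin{proof}
Let $m$ be the largest even number with $2m\Delta\le k$, and let $t=\max(e,2)$.
Take a tester $\Test$ and its set $C$ from the corresponding item of
Lemma~\ref{lem:testers}.

\emph{The input grammar.} Suppose first that $e\ge2$. The start rule of $\G$
creates a fresh list of ports for each $a\in\Edges$. For each vertex $u$, it has
one hyperedge attached to the lists of all edges at $u$. This hyperedge runs
through the positions of $\Pi_u$, and then through those of $\Pi_a$ for each edge
$a$ leaving $u$. Position $p$ has a nonterminal $A_p$ and, for each letter
$\tau=(i,j)$, a nonterminal $A_{p,\tau}$ and three rules:
\begin{itemize}
\item $A_p$ becomes $A_{p,\tau}$, adds a tag of $(p,\tau)$, and exchanges the
attachments $i$ and $j$ in the affected lists. All attached lists are affected if
$p\in\Pi_u$, and only the list of $a$ if $p\in\Pi_a$.
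\item $A_{p,\tau}$ stays $A_{p,\tau}$ and adds another tag of $(p,\tau)$.
\item $A_{p,\tau}$ becomes the nonterminal of the next position, or a nonterminal
$B_u$ after the last position.
\end{itemize}
The only rule of $B_u$ attaches $K$ to the lists of the edges leaving $u$ and
$K'$ to the lists of the edges entering $u$.

Each derivation thus chooses a word $w$. It yields the disjoint union of the LTSs
$\Test(g_uz_a,g_v)$ for $a=(u,v)\in\Edges$ and of any positive number of tags of
$(p,w(p))$ for each $p$. By bisimulation invariance, these pieces do not affect
each other. So the member passes iff $w\in\Lambda_C$.

If $e=1$, then $\Edges$ consists of one edge $a=(u,v)$, and the start rule
attaches $K$ directly. Its single hyperedge runs through $\Pi_a$ backwards,
$\Pi_u$ backwards and $\Pi_v$ forwards, and then attaches $K'$. This yields
$\Test(\id,z_a^{-1}g_u^{-1}g_v)$, which again passes iff $w\in\Lambda_C$. In both
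cases $\G$ is a $(k,e)$-grammar with $O(tm^5)$ rules.

\emph{Any recoloring is large.} Let $\G'$ be a $\varphi$-recoloring of $\G$.
Delete every rule that has a node colored \col{yes} but not $\varphi$, or a node
colored both \col{no} and $\varphi$. By condition~b), the remaining grammar
generates exactly the passing members of $\G'$. By condition~a), it encodes
$\Lambda_C$. Lemmas~\ref{lem:tags} and~\ref{lem:count} give
\[
\log\frac{|\G'|}{|\G|}\ \ge\
\varepsilon t\log\frac1{2\delta(C)}-\Delta t-\log t-5\log m-O(1).
\]
By~\eqref{eq:delta}, once $m$ exceeds an absolute constant, this is $\Omega(tm)$
in item~1 and $\Omega(tm\log m)$ in item~2. Finally, $t\ge e$ and $m=\Theta(k)$.
\qed
\end{proof}

\begin{remark}\label{rem:size}
For a fixed regular $\varphi$, every rule of $\G$ has size $O(ek)$. The total
size of $\G$ is then polynomial in $e$ and $k$, so the lower bounds do not come
from hiding large graphs in single input rules.
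\end{remark}

\section{An Optimal Recoloring Construction}\label{sec:upper}

The construction of~\cite{PM} annotates a nonterminal with information about all
pairs of attached nodes. We instead let the grammar guess a certificate, of which
only an ordering has to cross each interface.

An \emph{alternating parity automaton} has a finite set $Q$ of states. Each state
has a priority in $\mathbb N$ and one transition. A transition is a test on the
colors of the current node, or one of $q'\vee q''$, $q'\wedge q''$,
$\Diamond q'$ and $\Box q'$. On an LTS, the automaton defines a game on pairs
$(v,q)$ of a node and a state. Boolean moves stay at $v$, and modal moves go to a
successor of $v$. Eve chooses at $\vee$ and $\Diamond$, and her opponent at
$\wedge$ and $\Box$. Eve wins a play if it ends in a true test or if the largest
priority seen infinitely often is even.

We use the following standard facts~\cite{EJ,Wilke}. For every regular $\varphi$,
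there is an automaton with states $q_+$ and $q_-$ such that Eve wins from
$(v,q_+)$ iff $v$ satisfies $\varphi$, and from $(v,q_-)$ iff it does not. For
modal $\varphi$, the transitions can be chosen acyclic. In every game, a single
positional strategy wins from all of Eve's winning pairs.

We distribute such strategies over the rules of a derivation.

\begin{definition}
A \emph{plan} for an HG $R$ consists of a set of pairs $(v,q)$, called
\emph{claims}, a set of $\Diamond$-claims, called \emph{duties}, and choices
subject to the following conditions.
\begin{enumerate}
\item At a concrete node, every test claim is true, every $\vee$-claim selects
one of its moves, every $\wedge$-claim selects both, and every $\Diamond$-claim
is a duty.
\item At any node, a $\Box$-claim selects its moves along all outgoing edges of
$R$.
\item A duty $(v,q)$ either selects its move along one edge of $R$, or is
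\emph{delegated} to one pair $(h,i)$ with $\alpha(h)_i=v$.
\item Every selected move ends in a claim.
\end{enumerate}
The \emph{outer type} of the plan lists the claims and duties at abstract nodes.
Its \emph{type at a hyperedge $h$} lists $(i,q)$ as a claim if $(\alpha(h)_i,q)$
is a claim, and as a duty if that claim is delegated to $(h,i)$.
\end{definition}

A plan for an LTS is \emph{winning} if the largest priority on every cycle of
selected moves is even. Eve then wins from all its claims.

A \emph{ranked plan} also has, for each odd priority $p$, a function $r_p$ from
all pairs $(v,q)$ to $\mathbb Q$. Every selected move $x\to y$ such that $x$ has
priority at most $p$ must satisfy $r_p(x)\ge r_p(y)$, strictly if that priority
is $p$. The types of a ranked plan also record the total preorders that the
functions $r_p$ induce on the pairs $(i,q)$.

Plans for the rule occurrences of a derivation \emph{match} if the type at each
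hyperedge equals the outer type of the occurrence that replaces it.

\begin{lemma}\label{lem:glue}
Fix a derivation of a member $H$. The claims and selected moves of matching plans
together form a plan for $H$, and every plan for $H$ arises in this way. A plan
for $H$ is winning iff it arises from matching ranked plans.
\end{lemma}

\begin{theorem}[Upper Bounds]\label{thm:upper}
Fix a regular property $\varphi$. For $k\ge2$ and $e\ge1$, we have
$\cost_\varphi(k,e)\le2^{O(ek\log k)}$. If $\varphi$ is modal, then
$\cost_\varphi(k,e)\le2^{O(ek)}$. The recolorings are computable, and their rules
are relabeled and recolored copies of the input rules.
\end{theorem}

\begin{proof}
The nonterminals of $\G'$ are pairs of a nonterminal of $\G$ and a ranked type of
the same arity. Start symbols carry the empty type. Consider a rule $(A,R)$ and
its ranked plans that claim $(v,q_+)$ or $(v,q_-)$ at every concrete node $v$.
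For each tuple of an outer type and hyperedge types that such a plan realizes,
pick one such plan. Add a copy of the rule annotated with these types, in which
$v$ gets the color $\varphi$ iff $(v,q_+)$ is a claim.

In a derivation of $\G'$, the picked plans match. By Lemma~\ref{lem:glue}, Eve
wins from all claims, so the colors are correct. Erasing the types and the new
color gives a derivation of $\G$. Conversely, the member produced by a derivation
of $\G$ has a winning plan that claims all of Eve's winning pairs.
Lemma~\ref{lem:glue} splits it into matching ranked plans, whose types lift the
derivation to $\G'$.

For each arity there are at most $3^{k|Q|}(k|Q|)^{k|Q|^2}$ ranked types, and a
rule carries at most $e+1$ types. For modal $\varphi$ there are no cycles of
moves. We then omit the ranks, which leaves $3^{k|Q|}$ types. \qed
\end{proof}

A propositional property is handled by recoloring each rule in place. Together
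with Theorems~\ref{thm:lower} and~\ref{thm:upper}, this gives our main result.

\begin{theorem}[Trichotomy]\label{thm:main}
For every regular property $\varphi$ of deadlock-free systems, all $k\ge k_0$ and
all $e\ge1$,
\[
\cost_\varphi(k,e)=
\begin{cases}
1 & \text{if $\varphi$ is propositional,}\\
2^{\Theta(ek)} & \text{if $\varphi$ is modal but not propositional,}\\
2^{\Theta(ek\log k)} & \text{otherwise.}
\end{cases}
\]
Only the constants in the upper bounds depend on $\varphi$. Moreover, for each
fixed $e\ge1$, an arbitrary property $\varphi$ is modal iff
$\cost_\varphi(k,e)\le2^{o(k\log k)}$.
\end{theorem}

For a B\"uchi automaton $\M$, the cases are easy to describe. Its property is
invariant under $\approx_d$ iff acceptance by $\M$ depends only on the first $d$
letters. Indeed, $\approx_d$-related systems have the same trace prefixes of
length $d$. For the converse, consider lasso-shaped systems and recall that an
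$\omega$-regular language is determined by its ultimately periodic words. Hence
the B\"uchi recoloring problem of~\cite{PM} costs $2^{\Theta(ek\log k)}$ for
every automaton whose verdict is not fixed by a prefix of bounded length. This
includes the invariant $G\,\neg\col{red}$.

\section{Model Checking without Recoloring}\label{sec:decide}

Theorem~\ref{thm:lower} constrains every algorithm that writes down a recolored
grammar. We now show that two of the applications in~\cite{PM} can be solved
faster by not doing so. A member \emph{satisfies} a formula if all its nodes
colored \col{init} do.

Let $\mathrm{CTL}_{\exists}$ be the logic with Boolean connectives (including
negation), $\exists X$ and $\exists U$. On finite Markov chains, it contains
qualitative PCTL (cf.~\cite{BK}). Positive probability of a next or until formula
is existential quantification, $X_{=1}\varphi$ is $\neg\exists X\neg\varphi$, and
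$\varphi\,U_{=1}\,\psi$ is
$\neg\exists(\neg\psi\;U\;\neg\exists(\varphi\,U\,\psi))$.

\begin{theorem}\label{thm:decide}
Fix a $\mathrm{CTL}_\exists$ formula $\varphi$ and a B\"uchi automaton $\M$. Given
an HRG of total size $n$ whose rules have size at most $s$, one can decide in
time $2^{O(s)}n^{O(1)}$ whether some member satisfies $\varphi$, whether all
members satisfy $\varphi$, and whether all members satisfy $\M$.
\end{theorem}

In these cases, the only global requirement on a plan is that a certain partial
function has no cycle. A determinant tests this, so it suffices to keep a basis
of the partial derivations. A recoloring cannot discard the others, since it must
generate every member.

The gap is unconditional. Take any non-modal property covered by
Theorem~\ref{thm:decide}, such as $F_{>0}\,\col{blue}$, and $e=1$. By
Remark~\ref{rem:size}, the grammars from Theorem~\ref{thm:lower} have $s=O(k)$
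and $n=k^{O(1)}$. The algorithm handles all grammars of this size in time
$2^{O(k)}$, whereas every recoloring of these grammars has $2^{\Omega(k\log k)}$
rules.

\section{Related Work}\label{sec:related}

We discuss three lines of work: (1) verification with graph grammars and tree
decompositions, (2) lower bounds from rectangles, and (3) characterizations of
modal logic.

\emph{Graph grammars and tree decompositions.}
The recoloring problem is due to Pettinau and Matheja~\cite{PM}, who prove an
upper bound but no lower bound. The mere existence of recolorings for regular
properties also follows from the general theory of monadic second-order logic on
graph grammars~\cite{CE}. Theorem~\ref{thm:upper} adapts known tools. Its ranks
are a form of progress measure~\cite{Jur}, and storing an order on each separator
is the usual way to certify acyclicity at bounded treewidth (cf.~\cite{BKNPSW}).
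Fearnley and Schewe~\cite{FS} obtain a $2^{O(k\log k)}$ dependence for solving a
single parity game of treewidth $k$ with boundedly many priorities.
Theorem~\ref{thm:decide} applies the rank-based approach of Bodlaender et
al.~\cite{BCKN} within a saturation of the kind used by Seidl~\cite{Seidl}.

\emph{Lower bounds from rectangles.}
Raz and Spieker~\cite{RS} proved that certifying that two matchings form one
cycle takes $\Omega(m\log\log m)$ bits. Zhang~\cite{Zhang} improved this to
$\Omega(m\log m)$ in a recent preprint. We use his bound as a black box, and only
for the cycle case of~\eqref{eq:delta}. Kluk and Nederlof~\cite{KN} transfer the
bound of~\cite{RS} to tropical circuits for specific connectivity problems.
Balanced rectangle covers are a standard tool for decomposable
circuits~\cite{BCMS16} and for context-free grammars of finite
languages~\cite{MV}, and our use of expanders follows~\cite{BCMS14}. In those
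settings, each gate or nonterminal can be assigned a fixed set of input
positions. An arbitrary HRG has no such assignment, and Lemma~\ref{lem:tags} is
our substitute for it.

\emph{Characterizations of modal logic.}
By the van Benthem--Rosen theorem~\cite{Rosen}, a bisimulation-invariant property
of finite systems is modal iff it is first-order definable.
Theorem~\ref{thm:main} has the same form, with a resource bound in place of
definability. Otto~\cite{Otto} showed that modal definability is decidable for
the $\mu$-calculus. The pumping step in Lemma~\ref{lem:testers} is familiar from
definite tree languages~\cite{Heuter}. Pumping also underlies Rice-like hardness
theorems for circuit-encoded graphs (cf.~\cite{GGP}), which concern complexity
classes rather than size bounds.

\smallskip\noindent\emph{Conclusion.}
We determined the cost of recoloring in both grammar parameters for every regular
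property of deadlock-free systems. No minimization procedure can improve these
worst-case bounds beyond the constants in the exponent, although some model
checking questions are answered faster without recoloring. We leave open the best
constants for specific formulae and the behavior at arities below $k_0$. Our hard
families are disconnected, so it would also be useful to know which structural
restrictions on a family make recoloring cheaper.

\appendix
\section{Proofs}\label{app}

\subsection{Proof of Lemma~\ref{lem:testers}}

Apart from the marks, all systems in this proof use only colors from $\AP$. A
\emph{step} $s=(\sigma,\mathcal S)$ consists of a set $\sigma\subseteq\AP$ and a
finite set $\mathcal S$ of systems. The system $s[T]$ has a new root colored
$\sigma$, with edges to the roots of disjoint copies of $T$ and of the systems in
$\mathcal S$. A \emph{frame} is a possibly empty sequence $F=s_1\cdots s_d$ of
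steps, and $F[T]=s_1[\cdots s_d[T]\cdots]$. Frames preserve bisimilarity. A
\emph{copy of $F$ above a node $v$}, for nonempty $F$, is built in the same way
with $v$ in place of the root of $T$.

\smallskip\noindent\emph{Claim.}
If $T\approx_dT'$ and $\varphi(F[T])\ne\varphi(F[T'])$, then there are a frame
$F'$ of length $d$ and systems $U,U'$ with $\varphi(FF'[U])\ne\varphi(FF'[U'])$.

\smallskip
We use induction on $d$. The case $d=0$ is trivial. For $d>0$, list the
successors of the two roots, with repetitions, as $T_1,\dots,T_r$ and
$T'_1,\dots,T'_r$ such that $T_i\approx_{d-1}T_i'$. Let $H_i$ have a new root with
the common root colors and the successors $T'_1,\dots,T'_i,T_{i+1},\dots,T_r$.
Then $H_0$ is bisimilar to $T$, and $H_r$ to $T'$. Hence
$\varphi(F[H_{i-1}])\ne\varphi(F[H_i])$ for some $i$. Up to bisimilarity,
$H_{i-1}=s[T_i]$ and $H_i=s[T_i']$ for one step $s$. The induction hypothesis for
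$Fs$, $T_i$ and $T_i'$ proves the claim.

Below, we write $\pi=(g')^{-1}g$. In $\Test(g,g')$, abstract node $i$ of $K$ is
identified with abstract node $\pi(i)$ of $K'$.

\smallskip\noindent\emph{Item 1.}
The claim with $d=1$ and empty $F$ gives $s=(\sigma,\mathcal S)$, $U$ and $U'$
with $\varphi(s[U])\ne\varphi(s[U'])$. Let $W$ have a root colored $\sigma$ with
the successors $\mathcal S\cup\{U,U'\}$. By symmetry, we may assume
$\varphi(W)\ne\varphi(s[U])$.

Take $m$ ports, colored $\sigma$ and marked with $\varphi(W)$. In $K$, every
abstract node has edges to copies of the systems in $\mathcal S\cup\{U\}$, and
the nodes in $[m/2]$ also have an edge to a copy of $U'$. In $K'$, the abstract
nodes outside $[m/2]$ have an edge to a copy of $U'$. A port is bisimilar to $W$
if it receives one of these edges to $U'$, and to $s[U]$ otherwise. All ports
receive one iff $\pi([m/2])=[m/2]$.

\smallskip\noindent\emph{Item 2.}
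Write $T\sim T'$ if $\varphi(F[T])=\varphi(F[T'])$ for all frames $F$. This
equivalence is preserved by applying frames. We distinguish two cases.

\emph{Case A: $\sim$ has infinitely many classes.}
Choose an infinite set $\mathcal U_1$ of pairwise inequivalent systems that all
have the same root colors $\sigma$ and the same value of $\varphi$. Given
$\mathcal U_i$, choose a frame $F_i$ that separates two of its elements. This
frame is nonempty, and the value of $\varphi(F_i[\cdot])$ splits $\mathcal U_i$
into two nonempty parts. Let $\mathcal U_{i+1}$ be an infinite part and pick
$T_i$ from the other part. Then
\[
\varphi(F_i[T_j])\ne\varphi(F_i[T_i])\qquad\text{for all }j>i .
\]
Take $m$ ports colored $\sigma$. For each $i\in[m]$, the HG $K$ contains a copy
of $F_i$ above node $i$, whose root is marked with $\varphi(F_i[T_i])$. For each
$j\in[m]$, the HG $K'$ contains a copy of $T_j$ and edges from node $j$ to all
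successors of the root of that copy. In $\Test(g,g')$, the $i$-th marked node is
bisimilar to $F_i[T_{\pi(i)}]$. So $\pi=\id$ passes. Every other permutation has
some $i$ with $\pi(i)>i$ and fails.

\emph{Case B: $\sim$ has $r<\infty$ classes.}
Let $d=r^2$. As $\varphi$ is not modal, the claim gives a frame $s_1\cdots s_d$
that separates two systems $U$ and $U'$. Among the $d+1$ pairs
\[
\bigl(s_{i+1}\cdots s_d[U],\ s_{i+1}\cdots s_d[U']\bigr),\qquad 0\le i\le d,
\]
two are componentwise equivalent, say those with indices $i<j$. Let $(T,T')$ be
the pair with index $j$. Put $E=s_1\cdots s_j$ and $D=s_{i+1}\cdots s_j$. Both
frames are nonempty, $\varphi(E[T])\ne\varphi(E[T'])$, and $D^n[T]\sim T$ and
$D^n[T']\sim T'$ for all $n$. Let $D^\omega$ be a copy of $D$ above its own root.
By symmetry, we may assume $\varphi(E[T])\ne\varphi(E[D^\omega])$.

Take $2m$ ports with the root colors of $D$. A \emph{link} from $u$ to $v$ is a
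copy of $D$ above $v$ whose root is $u$. For each $i\in[m]$, the HG $K$ contains
a link from $m+i$ to $i$, and a copy of $E$ above $m+i$ whose root is marked with
$\varphi(E[T])$. The HG $K'$ contains a link from $i$ to $m+i$ for $2\le i\le m$,
and a link from $1$ to a copy of $T$.

In $\Test(g,g')$, two consecutive links lead from $x_{m+i}$ to $x_{m+\pi(i)}$,
unless $\pi(i)=1$, in which case they lead to $T$. If $i$ lies on the cycle of
$\pi$ through $1$, then $x_{m+i}$ is bisimilar to some $D^n[T]$, and the mark
above it is correct. Otherwise $x_{m+i}$ is bisimilar to $D^\omega$, and the mark
is wrong. So $\Test(g,g')$ passes iff $\pi$ is an $m$-cycle.

\smallskip
All three testers produce deadlock-free LTSs. For fixed $\varphi$, those of
item~1 and Case~B have size $O(m)$. Finally, let $\varphi$ be regular and take an
automaton as in Section~\ref{sec:upper}. The set of states from which Eve wins at
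the root of $T$ determines the corresponding set for $s[T]$. It therefore
determines the $\sim$-class of $T$, so Case~A does not occur. \qed

\subsection{Proof of Lemma~\ref{lem:tags}}

Remove all rules and nonterminals that occur in no derivation of a member. Let
$\In(A)$ be the set of positions $p$ such that some HG in $\Lang_A$ displays a
pair $(p,\tau)$. Define $\Out(A)$ in the same way from $\Ctx_A$.

Consider a rule $\rho=(A,R)$ whose hyperedges are labeled $B_1,\dots,B_n$. A
\emph{completion} of $\rho$ is a tuple of \emph{parts}
$(K_0,K_1,\dots,K_n)\in\Ctx_A\times\Lang_{B_1}\times\dots\times\Lang_{B_n}$. All
factors of this product are nonempty, and every completion yields a member
$K_0[R[K_1,\dots,K_n]]$. A completion \emph{witnesses} $w$ if, for every $p$, one
of its parts displays $(p,w(p))$. Let $\Lambda_\rho$ be the set of witnessed
words. By (E1), $\Lambda_\rho\subseteq\Lambda$. Call $\rho$ \emph{critical} if
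$\In(A)$ has weight at least $\frac13$ and every $\In(B_i)$ has weight less than
$\frac13$.

\smallskip\noindent\emph{Claim 1. Every $w\in\Lambda$ lies in $\Lambda_\rho$ for
a critical rule $\rho$.}
Apply (E2) with $N$ larger than the number of nodes of any rule, and fix a
derivation of the resulting member. Each occurrence of a rule $\rho=(A,R)$ in it
defines a completion. For every $p$, one of the $N$ tags of $(p,w(p))$ contains
no node of this occurrence of $R$. The parts meet only in nodes of $R$, and tags
are connected. So this tag lies within one part and is displayed by it. Hence
$w\in\Lambda_\rho$ for every rule $\rho$ of the derivation.

The start symbol $S$ of the derivation has $\In(S)=\Pi$. Descend from the root as
long as some child nonterminal $B$ has a set $\In(B)$ of weight at least
$\frac13$. The descent ends at a critical rule.

\smallskip
Now fix a critical $\rho$ with $\Lambda_\rho\neq\emptyset$. It suffices to find a
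bundle that contains $\Lambda_\rho$ and is contained in $\Lambda$. Let $Z$ be the
set of positions on which all words of $\Lambda_\rho$ agree. Put $U_0=\Out(A)$
and $U_i=\In(B_i)$ for $i\in[n]$.

\smallskip\noindent\emph{Claim 2. We have $U_i\cap U_j\subseteq Z$ for $i\ne j$,
and $U_0\cap\In(A)\subseteq Z$.}
Let $p\in U_i\cap U_j$, and fix possible $i$-th and $j$-th parts that display
letters at $p$. Any two parts with different indices occur together in some
completion. By (E1), the letters that they display at $p$ are therefore equal. So
the two fixed parts display the same letter $\tau$. Any other part has an index
different from $i$ or from $j$, and hence can only display $\tau$ at $p$. Thus
$p\in Z$.

Next, let $p\in U_0\cap\In(A)$. Fix $J\in\Ctx_A$ and $H\in\Lang_A$ that display
letters at $p$. As $J[H]$ is a member, both display the same letter $\tau$. For
any completion, $K_0[H]$ and $J[R[K_1,\dots,K_n]]$ are members too. So its parts
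can only display $\tau$ at $p$, and again $p\in Z$.

\smallskip\noindent\emph{A balanced set.}
The sets $U_i$ cover $\Pi$, because $\Lambda_\rho\ne\emptyset$. By Claim~2, the
sets $U_i\setminus Z$ and the singletons in $Z$ are disjoint \emph{blocks} that
cover $\Pi$. The block $U_0\setminus Z$ avoids $\In(A)$ and so has weight at most
$\frac23$. Every other block has weight at most $\frac13$. If $U_0\setminus Z$
has weight at least $\frac13$, let $X$ be this block. Otherwise, add blocks to
$X$ until its weight first reaches $\frac13$. In both cases $X$ is balanced. Let
$I=\{i\mid U_i\setminus Z\subseteq X\}$.

\smallskip\noindent\emph{The rectangles.}
Fix a witnessing completion for each $w\in\Lambda_\rho$. The \emph{pattern} of
$w$ is the set of all $p\in Z$ such that a part with index in $I$ displays
$(p,w(p))$. Let $w$ and $w'$ have the same pattern. Combine the parts of $w$ with
index in $I$ and the parts of $w'$ with index outside $I$. The new completion
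witnesses the $X$-hybrid of $w$ and $w'$:
\begin{itemize}
\item A position in $U_i\setminus Z$ is displayed by the $i$-th part of both old
completions, since no other part can display it. The new $i$-th part comes from
$w$ iff the position lies in $X$.
\item A position in the pattern is displayed by a retained part of $w$.
\item Any other position in $Z$ is displayed by a retained part of $w'$.
\end{itemize}
For each of the at most $2^{|Z|}$ patterns, the $X$-hybrids of the words with
that pattern thus form an $X$-rectangle within $\Lambda_\rho$. These rectangles
cover $\Lambda_\rho$, so $\Lambda_\rho$ is itself a bundle. \qed

\subsection{Proof of Lemma~\ref{lem:count}}

Call a distribution on $\Gamma^\Pi$ \emph{admissible} if its letters are
independent and each letter is distributed either uniformly or as the average of
the uniform distribution and a point mass. Put $\beta=|C|/m!$ and
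$\delta=\delta(C)$.

\smallskip\noindent\emph{Claim 1. Let $\tau_1,\dots,\tau_\ell$ be the letters at
distinct positions under an admissible distribution, and fix
$h_0,\dots,h_\ell\in S_m$. Then $h_0\tau_1h_1\cdots\tau_\ell h_\ell$ takes each
value with probability between $1/(2\,m!)$ and $2/m!$.}

Convolution with a uniform letter is a symmetric operator on $\mathbb R^{S_m}$.
On functions with sum zero, its eigenvalues have absolute value at most
$1-2/m$~\cite{DS}. Multiplication by a fixed permutation is an isometry. Hence
each $\tau_i$ multiplies the Euclidean distance from the uniform distribution by
at most $1-1/m$. This distance is initially at most $1$. It ends at most at
$(1-1/m)^{m^3}\le\exp(-m^2)\le1/(2\,m!)$, which proves the claim.

\smallskip
Condition on the letters in $\Pi_0$. The constraints of the edges $a$ then depend
on the disjoint sets $\Pi_a$. By Claim~1, they hold independently, each with
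probability in $[\beta/2,2\beta]$. In particular, under the uniform distribution,
\begin{equation}\label{eq:dense}
\Pr[\Lambda_C]\ge(\beta/2)^{|\Edges|}.
\end{equation}

\noindent\emph{Claim 2. If $X$ is balanced, there is a matching
$M\subseteq\Edges$ with $|M|\ge\varepsilon t$ such that, for each $(u,v)\in M$,
one of $\Pi_u,\Pi_v$ has at least $\ell$ positions in $X$ and the other has at
least $\ell$ positions outside $X$.}

Let $V_1$ be the set of vertices with at least $\ell$ positions in $X$, and $V_2$
the set of those with at least $\ell$ positions outside $X$. Then
$V_1\cup V_2=[t]$. With $f=|V_1|/t$, balance gives $\frac13\le f+(1-f)/6$. So
$|V_1|\ge\lceil t/5\rceil$, and likewise for $V_2$. Since
$2\lceil t/5\rceil\le t$, we can distribute the vertices of $V_1\cap V_2$ so as
to partition $[t]$ into a subset of $V_1$ and a subset of $V_2$, both of size at
least $t/5$. At least $\eta t/5$ edges join the two subsets. A greedy choice
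among them yields a matching of size at least $\eta t/(10\Delta)$.

\smallskip\noindent\emph{Claim 3. If $X$ is balanced,
$\mathcal R\subseteq\Lambda_C$ is an $X$-rectangle and $\mu$ is admissible, then
$\mu(\mathcal R)\le(2\beta)^{|\Edges|}(2\delta)^{\varepsilon t}$.}

For $a=(u,v)\in M$, let $\mathcal R_a$ be the projection of $\mathcal R$ onto
$\Pi_u\cup\Pi_v\cup\Pi_a$. It is closed under hybrids, and its elements satisfy
the constraint of $a$. Choose $\ell$ positions in $\Pi_u$ and $\ell$ positions in
$\Pi_v$, one set inside $X$ and the other outside $X$. Fix all other letters. The
corresponding slice of $\mathcal R_a$ is a product of two sets of $\ell$-tuples.
The first tuple determines $g_uz_a$, and the second determines $g_v$. Let
$A,B\subseteq S_m$ be the two sets of values. Then $y^{-1}x\in C$ for all
$x\in A$ and $y\in B$. By Claim~1, the slice has probability at most
\[
\frac{2|A|}{m!}\cdot\frac{2|B|}{m!}\le4\delta\beta .
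\]
Averaging over the fixed letters shows that a random word projects into
$\mathcal R_a$ with probability at most $4\delta\beta$.

These events are independent for $a\in M$, since $M$ is a matching. Given all
letters in $\Pi_0$ and in the sets $\Pi_a$ with $a\in M$, the remaining
constraints hold independently, each with probability at most $2\beta$. Hence
\[
\mu(\mathcal R)\le(4\delta\beta)^{|M|}(2\beta)^{|\Edges|-|M|}
=(2\beta)^{|\Edges|}(2\delta)^{|M|},
\]
and the claim follows from $2\delta\le1$.

\smallskip
Finally, let $\mathcal B\subseteq\Lambda_C$ be a nonempty bundle with sets $X$
and $Z$. Let $\mu$ be the admissible distribution that is uniform outside $Z$ and
uses, at each position of $Z$, the point mass at the common letter of
$\mathcal B$. The $\mu$-probability of a word of $\mathcal B$ is at least
$(m^2/2)^{|Z|}\ge2^{|Z|}$ times its uniform probability. As $\mathcal B$ is a
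union of at most $2^{|Z|}$ rectangles, Claim~3 gives
\[
\Pr[\mathcal B]\le2^{-|Z|}\mu(\mathcal B)
\le(2\beta)^{|\Edges|}(2\delta)^{\varepsilon t}.
\]
Comparing with~\eqref{eq:dense} yields
$r\ge4^{-|\Edges|}(2\delta)^{-\varepsilon t}$. The lemma follows from
$|\Edges|\le\Delta t/2$. \qed

\subsection{Proof of Lemma~\ref{lem:glue}}

Every node of $H$ is a concrete node of exactly one rule occurrence. Every
abstract node of an occurrence leads upwards, along a unique chain of
attachments, to the concrete node with which it is identified.

Suppose that the plans match. Then the claims agree along all these chains, so
they define a set of claims on $H$. Tests and Boolean moves are handled in the
occurrence where the node is concrete. A $\Box$-claim selects each outgoing edge
in the occurrence that contributes that edge. A $\Diamond$-claim is delegated
along a single downward chain, which ends in a selected edge because the
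derivation is finite. Every duty at an abstract node belongs to such a chain.
Hence each $\Diamond$-claim of $H$ selects exactly one move, and we obtain a plan
for $H$.

Conversely, given a plan for $H$, copy its claims and Boolean choices to all
occurrences. For each selected $\Diamond$-move, choose an edge of an occurrence
that yields it. Delegate the claim along the chain of attachments that leads to
the source of this edge. The resulting plans match.

Suppose that the plan for $H$ is winning, and let $p$ be odd. Consider the
selected moves whose source has priority at most $p$. No cycle of these moves
visits priority $p$. So we can define $r_p(x)$ as the largest number of moves
with a source of priority $p$ on a path of such moves from $x$. These functions
rank the plan. Copying them to the occurrences gives matching ranked plans.

Finally, suppose that ranked plans match. We adjust their ranks from the root
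downwards, without changing any preorder. A child and its parent induce the same
preorder on their interface, and $\mathbb Q$ is dense and has no endpoints. So
the child's values can be chosen to agree with the parent's on the interface.
This defines ranks on $H$. Along a cycle of selected moves with odd largest
priority $p$, the value of $r_p$ would never increase and would decrease at least
once. Hence the plan is winning. \qed

\subsection{Proof of Theorem~\ref{thm:decide}}

Consider automata with priorities $1$ and $2$, and call the states of priority
$1$ \emph{waiting}. An automaton is \emph{single-threaded} if no $\Box$-state is
waiting and every waiting $\wedge$-state has at most one waiting successor.

\smallskip\noindent\emph{Reduction.}
Every $\mathrm{CTL}_\exists$ formula has a single-threaded automaton. Push
negations inwards and give each subformula $\psi$ an entry state
$\langle\psi\rangle$ of priority $2$. The entry state of
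$\exists(\psi_1\,U\,\psi_2)$ moves to the first of three waiting states with the
transitions
\[
q\colon\langle\psi_2\rangle\vee q',\qquad
q'\colon\langle\psi_1\rangle\wedge q'',\qquad
q''\colon\Diamond q .
\]
Its negation uses the dual transitions with priority $2$ throughout. The other
operators need no waiting states.

The property ``$\M$ rejects some trace'' also has a single-threaded automaton.
Take a B\"uchi automaton for the complement of $\M$. From a state $q$, Eve picks
a transition $(q,\sigma,q')$ and moves to the conjunction of the test for
$\sigma$ and $\Diamond q'$. Tests and final states have priority $2$, and all
other states are waiting.

The three questions thus reduce to asking whether some member has the following
property, for a state $q_0$ of a fixed single-threaded automaton: Eve wins from
$(v,q_0)$ for all \col{init} nodes $v$, or for some \col{init} node $v$. The
second form reduces to the first, by letting the grammar keep the color
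\col{init} on exactly one of its \col{init} nodes. This takes two copies of each
nonterminal and at most $s+1$ copies of each rule. We solve the first form, and
consider only plans that claim $(v,q_0)$ at every concrete \col{init} node. A
rule has $2^{O(s)}$ plans, since a plan is described by a bounded number of bits
per node, edge and attachment.

\smallskip\noindent\emph{Summaries.}
A \emph{waiting move} is a selected move between two waiting claims. Each claim
has at most one outgoing waiting move. A plan for an LTS is winning iff its
waiting moves contain no cycle.

A \emph{fragment} for $(A,\theta)$ is a derivation of an HG in $\Lang_A$ with
matching unranked plans and outer type $\theta$. It is \emph{clean} if no cycle of
waiting moves stays within its concrete nodes. The \emph{summary} of a clean
fragment is a partial function $f$ on $[\ar(A)]\times Q$. It maps a waiting duty
of $\theta$ to the first pair at an abstract node that is reached from it by one
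or more waiting moves, if there is such a pair.

Now place the fragment in a surrounding derivation with matching plans, whose own
waiting moves contain no cycle. Define a partial function $g$ on
$[\ar(A)]\times Q$ as follows. Start in state $q$ at the $i$-th attached node and
follow zero or more waiting moves of the surroundings. If this reaches a waiting
claim that is delegated to the fragment as the duty $(j,q')$, put
$g(i,q)=(j,q')$.

Any cycle of waiting moves in the combined plan must use a move of the fragment
that starts at one of the duties of $\theta$. So the combined plan is winning iff
$g\circ f$ has no periodic point. Let $\mathbf F$ and $\mathbf G$ be the
adjacency matrices of $f$ and $g$ over $\mathbb F_2$. If there is no periodic
point, then $\mathbf{FG}$ is nilpotent. Otherwise, the indicator row vector of a
cycle is fixed by $\mathbf{FG}$. Hence the combined plan is winning iff
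\begin{equation}\label{eq:det}
1=\det(\mathbf I+\mathbf{FG})
=\sum_{|S|=|T|}\det\mathbf F[S,T]\cdot\det\mathbf G[T,S].
\end{equation}
The second equality expands into principal minors and applies the Cauchy--Binet
formula. The sum is linear in the \emph{vector} of $f$, which lists all minors of
$\mathbf F$, including the empty minor $1$. This vector has at most
$4^{\ar(A)|Q|}$ entries.

\smallskip\noindent\emph{The algorithm.}
For each $(A,\theta)$, maintain an initially empty list of summaries of clean
fragments with linearly independent vectors. In each round, try every rule, every
plan for it, and every choice of listed summaries for its hyperedges. There are
at most $4^{s|Q|}$ such choices per plan. From these data, decide in polynomial
time whether the resulting fragment is clean, and if so compute its summary. Add
the summary if its vector is outside the span of the current list. Stop when a
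round adds nothing, and accept iff the list of some start symbol is nonempty. At
most $2^{O(s)}n$ summaries are ever added, which gives the time bound.

A clean fragment for a start symbol yields a winning plan, so the algorithm is
sound. Conversely, suppose that some member has a winning plan, and split it by
Lemma~\ref{lem:glue}. We process the derivation from the leaves upwards. At each
occurrence, we replace its fragment by one with a listed summary, keeping the
whole plan winning. Once the children have been replaced, the current fragment is
clean and its summary was tried in the last round. Its vector is therefore a sum
of listed vectors. By linearity, one of these also satisfies~\eqref{eq:det} for
the current surroundings, and we substitute a clean fragment with that summary.
At the root, this shows that the list of a start symbol is nonempty. \qed

\end{document}
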